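# Optimal Variable Importance Matching for Event Probability and Timing: A Rate–Distortion Law in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on a learned distance gives interpretable estimates of how a treatment changes the probability of cure and the timing of events. Existing optimality results for variable importance matching concern Lipschitz bounds, and do not say which distance gives the smallest estimation error. We answer this question for Gaussian covariates. We determine the error of nearest-neighbor Kaplan–Meier matching for every weighted Euclidean distance, up to constants that do not depend on the dimension. Reaching error of order $\varepsilon$ takes $\varepsilon^{-2}\exp\{R(\varepsilon^2)/2\}$ patients, where $R$ is Shannon's rate–distortion function for the importance-weighted covariates. Weights proportional to the absolute model coefficients attain this rate without sparsity, under correlation, measured confounding, independent censoring and misspecified functional form. With independent covariates, no rule that compares patients through their absolute covariate differences does better, even if it knows the true logistic model. No estimator of any kind does better over a nonparametric class containing that model. Squared coefficients, coefficient-weighted Manhattan distance and feature selection can each lose a power of the sample size. When importance is spread over many covariates, we also obtain the exact limiting risk and the weights that minimize the matching discrepancy.

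## 1 Introduction

A patient who is offered a transplant may ask whether it will prevent relapse and, if not, when relapse is likely to come. Matching answers both questions by pointing to similar patients whose records a clinician can inspect. With many covariates, however, no earlier patient is similar in every respect. The analyst must decide how closely to match on each covariate.

Li, Lanners and Engelhard (2026) make this decision with a mixture cure model. They build one matched group for the heterogeneous treatment effect (HTE) on cure and another for the HTE on timing. Each uses a squared distance $\sum_j b_j(x_j-x_j')^2$, where $b_j$ is the absolute fitted coefficient of covariate $j$, averaged over arms. Within an arm, they show that absolute coefficients minimize a Lipschitz bound among weights with a given sum.

That criterion ignores how many patients a neighborhood contains, and it does not determine the shape of the neighborhood. The same reasoning led Lanners et al. (2023) to the distance $\sum_j b_j|x_j-x_j'|$. The first distance tolerates mismatches proportional to $b_j^{-1/2}$, and the second tolerates mismatches proportional to $b_j^{-1}$. Neither result tells us which is more accurate, whether a third rule beats both, or how many patients are needed.

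We study the estimation error itself. The idea is that choosing $K$ patients out of $n$ provides a budget of $\log(n/K)$ nats, which the metric divides among the covariates.

Our contributions are to (1) give a dimension-free formula for the order of the error under every weighted Euclidean metric; (2) show that absolute coefficients minimize it up to a universal factor, with an explicit group size; (3) prove that no covariate-wise matching rule improves on the resulting rate, whatever the coefficient vector; (4) show that this rate is minimax among all estimators under misspecification; (5) derive exact limits when importance is diffuse; and (6) exhibit polynomial losses for the usual alternatives.

## 2 Literature Review

Distances for matching have been learned from covariate balance (Diamond and Sekhon, 2013), from predictive loss (Parikh et al., 2022) and from variable importance (Lanners et al., 2023; Li et al., 2026). The estimator and the absolute-coefficient weights studied here are those of Li et al. Other work examines the limits of matching for average effects and for experimental design (Abadie and Imbens, 2006; Jin, 2026; Cytrynbaum, 2026). Chen (2019) bounds the error of nearest-neighbor Kaplan–Meier estimators for a given metric.

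**Weighting in Nearest-Neighbor Methods.** Classical bias expansions (Mack, 1981) apply when the dimension and the regression function are fixed. They are the starting point for optimal weights on neighbor ranks (Samworth, 2012) and for bias-reducing local metrics (Noh et al., 2017). Kpotufe et al. (2016) weight coordinates by gradient norms and show that this can improve rates. The classical expansions do not cover covariates that are only partly matched, or a dimension that grows with $n$. To our knowledge, no weighting has previously been shown optimal for every coefficient vector with dimension-free constants.

**Smoothing in High Dimensions.** Small-ball probabilities govern regression on infinitely many covariates for a given metric (Mas, 2012; Hong and Linton, 2020), and our minimax lower bound uses the standard bump argument from that setting. Computing the mass of a ball by exponential tilting is an idea from lossy source coding (Dembo and Kontoyiannis, 2002). The closest precedent for our exact limit is Zavatone-Veth and Pehlevan (2024). Using methods from statistical physics, they argue that isotropic kernel smoothing attenuates a single index when $\log n$ is proportional to the dimension. They do not optimize the metric, and they leave the mean squared error as a conjecture.

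## 3 Setup and Estimands

The estimation sample has $n$ independent patients with covariates $X_i\in\mathbb R^p$, treatments $Z_i\in\{0,1\}$ and right-censored event times $T_i$. Time is scaled so that the horizon is $H=1$. Define

$$\theta_z(x)=\Pr(T>H\mid X=x,Z=z),\qquad m_z(x)=\mathbb E[T\mid T\le H,X=x,Z=z].$$

Under consistency, unconfoundedness and positivity, the estimands of Li et al. are the cure effect $\pi=\theta_1-\theta_0$ and the timing effect $\Delta=m_1-m_0$. We treat them together by writing $\tau=f_1-f_0$, where $f_z$ is either $\theta_z$ or $m_z$.

Each estimand has its own $p\times2$ coefficient matrix $B=(\beta_0,\beta_1)$, with one column per arm. Its **importance profile** is $b_j=(|\beta_{0j}|+|\beta_{1j}|)/2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the coordinatewise product.

### 3.1 Assumptions

Fix $L\ge8$ and let $n>L^2$. Except in Section 6, constants do not depend on $n$, $p$, the profile or the metric.

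**Assumption 1 (Covariates and treatment).** The density of $(X,Z)$ is $\rho_z(x)$ times the $N(0,\Sigma)$ density, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. The functions $\rho_z\le L$ and $\theta_z$ are $L$-Lipschitz. For some matrix $Q$ with $\|Q\|_F\le L$,

$$\rho_z(x)\{1-\theta_z(x)\}\ge L^{-1}e^{-\|Q^\top x\|}.$$

**Assumption 2 (Censoring).** Within each arm, the censoring time is independent of $(X,T)$ and exceeds $H$ with probability at least $1/L$.

**Assumption 3 (Importance).** We have $1/L\le\|b\|\le L$. Each $f_z$ is twice continuously differentiable, and for all $x,v$,

$$|v^\top\nabla f_z(x)|\le L\big(\|B^\top v\|+\|b\circ v\|\big),\qquad |v^\top\nabla^2f_z(x)v|\le L\big(\|B^\top v\|^2+\|b\circ v\circ v\|\big).$$

Assumption 3 requires the profile to bound the influence of each covariate, and leaves the functional form free. For suitable $L$ it allows any function of $(B^\top x,\,b\circ x)$ with bounded gradient and Hessian.

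### 3.2 Mixture Cure Model

For suitable $L$, Assumptions 1 and 3 hold in the logistic/log-normal mixture cure model with Gaussian covariates and a logistic propensity score. For the timing component, note that a truncated normal with scale $\sigma_T$ is an exponential family with variance at most $\sigma_T^2$. The first two derivatives of $m_z$ in its linear predictor are therefore bounded by $1/\sigma_T$ and $1/\sigma_T^2$.

Our lower bounds for matching hold in an especially favorable **benchmark**. Here $X\sim N(0,\Sigma)$, treatment is a fair coin, and there is no censoring. Put $g(u)=\operatorname{expit}(a+u)$ with $1/L\le|a|\le L$.

- For cure, $\theta_0=1/2$ and $\theta_1(x)=g(\beta^\top x)$.
- For timing, $\theta_0=\theta_1=1/2$ and events occur at time $1/3$ or $2/3$. The later time has probability $1/2$ under control and $g(\beta^\top x)$ under treatment.

The vector $\beta$ is arbitrary, except that its profile $b_j=|\beta_j|/2$ satisfies $1/L\le\|b\|\le L$.

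## 4 Methodology

### 4.1 Matching and HTE Estimation

Take nonnegative weights $w\ne0$ and a group size $K\le n$. In each arm, select the $K$ patients with the smallest values of $\sum_jw_j(X_{ij}-x_j)^2$, and let $\hat S_z$ be their Kaplan–Meier curve. Set

$$\hat\theta_z(x)=\hat S_z(H),\qquad \hat m_z(x)=\frac{\int_0^H\hat S_z(t)\,dt-H\hat S_z(H)}{1-\hat S_z(H)}. \tag{1}$$

Let $\hat\tau(x)$ be the difference between arms. An arm with fewer than $K$ patients is used in full, and an undefined estimate is set to $1/2$.

### 4.2 The Cost of a Distance Metric

Let $I(s)=\tfrac12(s^2-s-\log s)$ on $(0,1]$. There is a unique $t\ge0$ for which

$$s_j=\frac1{1+tw_j}\qquad\text{satisfies}\qquad\sum_jI(s_j)=\log\frac nK. \tag{2}$$

One can read $s_j$ as the fraction of covariate $j$ left unmatched, and $I(s_j)$ as the cost of matching the rest. Define

$$\mathcal E(w,K)=\|b\circ s\|+K^{-1/2}.$$

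### 4.3 Choosing the Weights and the Group Size

The rate in our results is

$$\varepsilon_n(b)=\min_{s\in(0,1]^p}\max\Big\{\|b\circ s\|,\;n^{-1/2}\prod_js_j^{-1/4}\Big\}. \tag{3}$$

It is computed by reverse water-filling. For $\varepsilon<\|b\|$, let $\mu$ solve $\sum_j\min(b_j,\mu)^2=\varepsilon^2$. Subject to $\|b\circ s\|\le\varepsilon$, the product $\prod_js_j$ is largest at $s_j=\min(1,\mu/b_j)$. Hence, when $n\|b\|^2>1$, $\varepsilon_n(b)$ is the solution of

$$n=\varepsilon^{-2}\exp\{R(\varepsilon^2)/2\},\qquad R(\varepsilon^2)=\sum_j\log_+(b_j/\mu). \tag{4}$$

The function $R$ is the rate–distortion function of independent Gaussians with standard deviations $b_j$ (Cover and Thomas, 2006, Chapter 10).

**Algorithm 1.** For each of the two estimands:

1. Estimate its profile $\hat b\neq0$ on an independent training sample.
2. Set $\hat K=\max\{1,\lfloor\varepsilon_n(\hat b)^{-2}\rfloor\}$.
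3. Match with weights $\hat b$ and group size $\hat K$, and apply (1).

This is the procedure of Li et al., with step 2 added.

## 5 Theoretical Results

We first characterize the error of an arbitrary metric, then optimize it, and finally give exact limits. All proofs are in the supplementary materials.

### 5.1 Error of Matching Estimation

**Theorem 1 (Error of every metric).**

(a) For each $\eta>0$ there is $C=C(L,\eta)$ with the following property. There is a set $\mathcal X$ of $N(0,\Sigma)$-probability at least $1-\eta$, determined by $(\Sigma,B,Q,w,K,n)$, such that

$$\Pr\{|\hat\tau(x)-\tau(x)|>C\,\mathcal E(w,K)\}\le\eta$$

for every $x\in\mathcal X$ and every model satisfying Assumptions 1–3.

(b) There is $c=c(L)>0$ such that in every benchmark, for every $w$, every $K\le n/4$ and an independent query $x\sim N(0,\Sigma)$,

$$\Pr\{|\hat\tau(x)-\tau(x)|>c\,\mathcal E(w,K)\}\ge c.$$

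The set $\mathcal X$ contains all but a fraction $2L\eta$ of the patient population. The formula for cure involves only the cure profile, and the formula for timing involves only the timing profile. Using two matched groups therefore lets each effect be estimated at its own rate.

### 5.2 Optimal Distance Metric

**Theorem 2 (Absolute coefficients are optimal).** Every $w$ and $K$ satisfy $\mathcal E(w,K)\ge\varepsilon_n(b)/2$. If $\varepsilon_n(\hat b)\le1$, then Algorithm 1 satisfies

$$\mathcal E(\hat b,\hat K)\le11\,\varepsilon_n(b)+12\,\|\hat b-b\|.$$

Theorem 1(a), applied conditionally on the training sample, turns this into an error bound.

Learning the weights often does not affect the rate. Since $\|b\circ s\|\ge\|b\|\prod_js_j$, we have $\varepsilon_n(b)\ge\|b\|^{1/5}n^{-2/5}$, so a root-$n$ estimate suffices for fixed $p$. For large $p$, suppose each $b_j$ is estimated to within $\lambda$, and set estimates below $2\lambda$ to zero. At most $R(\varepsilon_n^2)\le2\log(nL^2)$ entries of $b$ exceed $e\mu$, so

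$$\|\hat b-b\|^2\le9\sum_j\min(b_j,\lambda)^2\le C\{\varepsilon_n(b)^2+\lambda^2\log n\}.$$

If $\lambda^2\asymp(\log p)/n$, the rate is preserved whenever $\log p\lesssim n^{1/5}/\log n$.

We next enlarge the class of competitors. A **covariate-wise rule** selects the two matched groups as any measurable function of the absolute differences $|X_{ij}-x_j|$, the magnitudes $|x_j|$, the treatments and independent auxiliary data. It then applies (1). The rule may be tailored to the true model. Examples include all weighted $\ell_q$ distances, calipers, and group sizes that adapt to the observed distances.

**Theorem 3a (No covariate-wise rule is better).** There is $c=c(L)>0$ such that in every benchmark with $\Sigma=I_p$, for every covariate-wise rule and an independent query $x\sim N(0,I_p)$,

$$\Pr\{|\hat\tau(x)-\tau(x)|>c\,\varepsilon_n(b)\}\ge c.$$

This bound holds separately for each coefficient vector. It does not cover methods that use signed differences, such as regression or prognostic score matching, which can be faster when their model is correct. That advantage disappears when the functional form is unknown.

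**Theorem 3b (No estimator is better under misspecification).** There is $c=c(L)>0$ such that for every admissible $(\Sigma,B,Q)$, every $x$ and every estimator $\tilde\tau$,

$$\sup\Pr\{|\tilde\tau-\tau(x)|\ge c\,\varepsilon_n(b)\}\ge1/4,$$

where the supremum is over models satisfying Assumptions 1–3.

Equation (4) gives the following rates. The last two rows take $p/\log n\to\infty$.

| Profile | Optimal error $\varepsilon_n(b)$ |
|---|---|
| Unit norm, with $\ell$ equal nonzero entries | $n^{-2/(\ell+4)}$ |
| $b_j=e^{-j}$ | $\exp\{-(2+o(1))\sqrt{\log n}\}$ |
| $b_j=j^{-\alpha}$, $\alpha>1/2$ | of order $(\log n)^{1/2-\alpha}$ |

The first row holds for every $\ell$. Thus covariate-wise matching on $\ell$ equally important covariates can be consistent exactly when $\ell=o(\log n)$.

### 5.3 Exact Risk under Diffuse Importance

**Theorem 4.** Consider the cure benchmark with $\Sigma=I_p$, fixed $a$, $\|\beta\|=1$ and an independent query $x\sim N(0,I_p)$. Suppose $\max_j|\beta_j|\to0$ and $n/K\to\infty$. Put $v_1=\sum_j\beta_j^2s_j$ and $v_2=\sum_j\beta_j^2s_j^2$. The following hold uniformly in $w$.

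(a) Let $(u,\zeta)$ be centered Gaussian with variances $1$ and $v_2$ and covariance $-v_1$. For an independent standard normal $N$, put $\bar g=\mathbb E[g(u+\zeta+\sqrt{v_1}N)\mid u,\zeta]$. Then

$$\mathbb E\{\hat\theta_1(x)-\theta_1(x)\}^2=\mathbb E\{\bar g-g(u)\}^2+K^{-1}\mathbb E\{\bar g(1-\bar g)\}+o(1).$$

(b) Let $\bar X$ be the mean of the treated matches. The matching discrepancy in the log-odds of cure satisfies

$$\mathbb E\{\beta^\top(\bar X-x)\}^2=v_2+v_1/K+o(1).$$

The leading term has a unique minimizer up to scale. It is given by

$$\frac{w_j(w_j+3)}{w_j+2K+1}=c\,\beta_j^2, \tag{5}$$

where $c>0$ is chosen so that (2) holds with $t=1$.

For pair matching ($K=1$), equation (5) gives $w_j\propto\beta_j^2$. When $1\ll w_j\ll K$, it gives approximately $w_j\propto|\beta_j|$. Averaging over a large group removes the random part $v_1$ of the mismatch. What remains is $v_2$, which comes from matches lying closer to the population mean than the query does.

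## 6 Comparison of Methods

Theorem 1 allows a comparison of weighting schemes without simulation. In this section $p\ge2$ is fixed, the model is the benchmark with $\Sigma=I_p$, and each competitor may use any sequence $K\le n/4$.

**Corollary 1.**

(a) Let $b=(1,\dots,1,\gamma)$ with $\gamma=n^{-1/(p+1)}$. Neither the weights $w_j=b_j^2$ nor the distance $\sum_jb_j|x_j-x_j'|$ has error $o_P(\gamma)$.

(b) Let $b=(1,\gamma,\dots,\gamma)$ with $\gamma=n^{-2/(p+4)}$. No equally weighted subset of covariates has error $o_P(\gamma)$.

In both cases the weights $w=b$ attain error $O_P(\gamma^{\,2-5/(p+4)})$.

(c) For every $\alpha\ge0$ other than $1$, there is a sequence of profiles with $p=2$ on which the weights $b_j^\alpha$ lose a positive power of $n$.

For large $p$, the error of the alternatives in (a) and (b) is at least nearly the square root of the optimal error.

## 7 Conclusion

For Gaussian covariates, the accuracy available to variable importance matching is determined by the rate–distortion function of the importance profile. The weights of Li et al. attain it in every dimension, and the same calculation supplies the group size. Our results do not cover discrete covariates, covariate-dependent censoring, or a working model that misses an important variable. The constants in Theorems 1 and 3 are not optimized, and we have not assessed finite-sample performance.

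---

# Supplementary Materials

## A MISSING PROOFS

We use the following published facts.

- **F1.** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **F2.** A seminorm $\nu$ of a log-concave vector satisfies $\mathbb E\nu^4\le C(\mathbb E\nu^2)^2$ with $C$ universal (Borell, 1974).
- **F3.** A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ (Brascamp and Lieb, 1976).
- **F4.** A mode of a unimodal law is within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951).
- **F5.** A sum of independent Bernoulli variables has a median within $1$ of its mean (Jogdeo and Samuels, 1968).
- **F6.** Under Assumption 2, the Kaplan–Meier curve of $K$ i.i.d. patients has uniform error on $[0,H]$ at most $C(L,\eta)K^{-1/2}$ with probability at least $1-\eta$ (Bitouzé et al., 1999).

### A.1 The Distribution of a Matched Group

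In this subsection $X$ and $x$ are independent $N(0,I_p)$ vectors, $s_j=1/(1+w_j)$ and $S=\operatorname{diag}(s)$. Put

$$V=X-x,\qquad D=\sum_jw_jV_j^2,\qquad F(r)=\Pr(D\le r\mid x).$$

Let $P_r$ and $E_r$ denote conditioning on $x$ and on $D\le r$. Define the **slack** $G=(r-D)/2$. Let $U,U'$ be independent standard exponential variables.

The first lemma is a Stein identity for the ball.

**Lemma 1.** If $\phi$ is Lipschitz, and $h$ is bounded and vanishes on $(-\infty,0]$, then

$$E_r[V_j\,\phi(X)\,h(G)]=E_r[(\partial_j\phi-x_j\phi)(X)\,h(G-w_jU)].$$

In particular, with $q_j=P_r(G>w_jU)$ and $q_j'=P_r\{G>w_j(U+U')\}$,

$$E_rV_j=-x_jq_j,\qquad E_rV_j^2=q_j+x_j^2q_j'. \tag{6}$$

**Proof.** If $w_j=0$, this is Gaussian integration by parts. Otherwise $\tilde h(y)=\mathbb Eh(y-w_jU)$ is Lipschitz, vanishes for $y\le0$, and satisfies $\tilde h+w_j\tilde h'=h$ almost everywhere. Since $\partial_jG=-w_jV_j$, integration by parts gives

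$$E_r[(V_j+x_j)\phi\,\tilde h(G)]=E_r[\partial_j\phi\,\tilde h(G)-w_jV_j\phi\,\tilde h'(G)].$$

Rearranging proves the identity. Applying it once and then twice gives (6). ∎

By F1, $F(r)e^{-tr/2}$ is log-concave in $r$ for every $t>0$. Let $r_t$ be a maximizer. The function increases up to $r_t$ and decreases afterwards, and $P_r(G>y)=F(r-2y)/F(r)$. Hence, for $y>0$,

$$P_r(G>y)\le e^{-ty}\ \text{ if } r\le r_t,\qquad P_r(G>y)\ge e^{-ty}\ \text{ if } ty\le\log\frac{F(r)}{F(r_t)}. \tag{7}$$

For the second inequality, its condition forces $r-2y\ge r_t$.

The second lemma locates $r_t$. Put

$$J(t)=\sum_jI\Big(\frac1{1+tw_j}\Big),\qquad d(t)=\sum_j\Big(\frac{tw_j}{1+tw_j}\Big)^2.$$

For $s=1/(1+w)$, the derivative of $I(s)$ in $\log w$ is $\tfrac12(1-s)^2(1+2s)$. It follows that

$$tJ'(t)\ge d(t)/2,\qquad I\Big(\frac1{1+w}\Big)\le\min\Big\{\tfrac12\log(1+w),\ \tfrac34w^2\Big\}. \tag{8}$$

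**Lemma 2.** Let $\Lambda=J(1)\ge1$. For all $\eta,A>0$ there is $t_0=t_0(\eta,A)\ge2$ such that each of the following holds with probability at least $1-\eta$ over $x$:

(a) $\log F(r_{t_0})\le-\Lambda-A$;

(b) $\log F(r_{1/t_0})\ge-\Lambda+A$, provided $\Lambda\ge t_0$.

Moreover, if $d(1)\to\infty$, then $\log F(r_t)+\Lambda$ tends in probability to $-\infty$ for fixed $t>1$ and to $+\infty$ for fixed $t<1$.

**Proof.** Fix $x$ and tilt the law of $X$ by $e^{-D/2}$. Under the tilted law $\tilde P$, the $V_j$ are independent $N(-s_jx_j,s_j)$. Its relative entropy with respect to the original law is

$$\mathrm{KL}=-\tfrac12\tilde ED-\log\mathbb E[e^{-D/2}\mid x]=\tfrac12\sum_j\{(1-s_j)^2x_j^2+s_j-1-\log s_j\}.$$

As a function of $x$, this has mean $J(1)$ and variance at most $d(1)/2$.

Under $\tilde P$, the variable $D+2U$ has density and variance

$$\tilde f(r)=\frac{F(r)e^{-r/2}}{2\,\mathbb E[e^{-D/2}\mid x]},\qquad \varsigma^2=4+\sum_j(1-s_j)^2(2+4s_jx_j^2).$$

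The point $r_1$ is a mode, so $|r_1-\tilde ED-2|\le\sqrt3\,\varsigma$ by F4. Also $(\sqrt{12}\,\varsigma)^{-1}\le\tilde f(r_1)\le1/2$. The lower bound holds because the uniform law has the least variance among densities with a given maximum. Therefore

$$|\log F(r_1)+\mathrm{KL}|=\big|\log\{2\tilde f(r_1)\}+(r_1-\tilde ED)/2\big|\le C\varsigma.$$

Applying this to the weights $tw$ and averaging over $x$ gives

$$\mathbb E|\log F(r_t)+J(t)|\le C\{1+\sqrt{d(t)}\}.$$

Let $\Gamma(t)=|J(t)-\Lambda|$. The function $d$ is increasing and $d(t/2)\ge d(t)/4$, so (8) gives

$$\Gamma(t)\ge d(t)\min(|\log t|,\log2)/8.$$

If $|\log t|$ is bounded away from zero, Markov's inequality now shows that $|\log F(r_t)+J(t)|\le\Gamma(t)/2$, except with probability $C\{1+\sqrt{\Gamma(t)}\}/\Gamma(t)$.

It remains to show that $\Gamma$ is large. By (8), $J(t)\ge1$ implies $d(t)\ge1/4$. Hence $\Gamma(t_0)\ge(\log t_0)/8$ and $\Gamma(1/t_0)\ge\min\{\Lambda-1,(\log t_0)/8\}$. For the final claim, use $d(t)\ge\min(1,t^2)\,d(1)\to\infty$. ∎

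The third lemma bounds moments uniformly in the radius. For a matrix $M$ with $p$ rows, define the following functions of $x$:

$$N_1(M)=\sup_{r,\phi}\|E_r[\phi\,M^\top V]\|,\qquad N_2(M)=\sup_rE_r\|M^\top V\|^2.$$

The suprema are over $r\le r_{1/t_0}$ and over $1$-Lipschitz $\phi$ with $|\phi|\le1$.

**Lemma 3.** We have

$$\mathbb EN_1(M)\le Ct_0\|SM\|_F,\qquad\{\mathbb EN_2(M)^2\}^{1/2}\le Ct_0^2\operatorname{tr}(M^\top SM).$$

In addition, $\mathbb E\sup_{r>0}E_r\|M^\top V\|^2\le C\|M\|_F^2$.

**Proof.** Let $M_j$ be the $j$th row. Put $\psi_j(y)=1-e^{-y/w_j}$, with $\psi_j=1$ if $w_j=0$, and put $\Psi(y)=\sum_jM_jx_j\psi_j(y)$. Lemma 1 gives

$$E_r[\phi\,M^\top V]=E_r\Big[\sum_j\psi_j(G)M_j\partial_j\phi-\Psi(G)\phi\Big],$$

$$E_r\|M^\top V\|^2=E_r\Big[\sum_j\psi_j(G)\|M_j\|^2-\Psi(G)\cdot M^\top V\Big].$$

The second identity implies

$$E_r\|M^\top V\|^2\le2E_r\sum_j\psi_j(G)\|M_j\|^2+E_r\|\Psi(G)\|^2.$$

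Order the coordinates by $w_j$. The ratio

$$\psi_j(y)/s_j=(1-e^{-y/w_j})+w_j(1-e^{-y/w_j})$$

is a sum of two monotone sequences, with values in $[0,1]$ and $[0,y]$. Thus $\psi_j(y)\le(1+y)s_j$, and summation by parts gives

$$\|\Psi(y)\|\le2(1+y)\Psi^*,\qquad\Psi^*=\max_l\Big\|\sum_{j\le l}M_js_jx_j\Big\|.$$

Doob's inequality gives $\mathbb E(\Psi^*)^4\le C\|SM\|_F^4$. Also $\|SM\|_F^2\le\operatorname{tr}(M^\top SM)$, and $E_r(1+G)^2\le Ct_0^2$ by (7). The first two claims follow by Cauchy–Schwarz.

For the third, repeat the argument using only that $\psi_j(y)$ is a monotone sequence in $[0,1]$. ∎

**Correlated covariates.** Suppose now that $X,x\sim N(0,\Sigma)$, and scale $w$ so that $t=1$ in (2). The ordered eigenvalues of $\Sigma^{1/2}\operatorname{diag}(w)\Sigma^{1/2}$ are within a factor $L$ of the ordered $w_j$. Hence, for some $\kappa\in[1/L,L]$ and $W=\kappa\operatorname{diag}(w)$, the eigenvalues $w'$ of $\Sigma^{1/2}W\Sigma^{1/2}$ satisfy (2) with $t=1$.

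Write this matrix as $O\operatorname{diag}(w')O^\top$ and use the coordinates $O^\top\Sigma^{-1/2}X$. Lemmas 1–3 apply in these coordinates, with $\Lambda=\log(n/K)$. The matrix $M$ becomes $M'=O^\top\Sigma^{1/2}M$. With $S'=\operatorname{diag}\{1/(1+w_j')\}$ and $\Omega=(\Sigma^{-1}+W)^{-1}$,

$$\|S'M'\|_F=\|\Sigma^{-1/2}\Omega M\|_F,\qquad M'^\top S'M'=M^\top\Omega M.$$

Since $\Omega^{-1}=\kappa S^{-1}+(\Sigma^{-1}-\kappa I_p)$, both $S\Omega^{-1}$ and $\Omega S^{-1}$ have operator norm at most $C(L)$. Also $\Omega\preceq LS$. Therefore

$$\|S'M'\|_F\asymp\|SM\|_F,\qquad\operatorname{tr}(M'^\top S'M')\le L\operatorname{tr}(M^\top SM). \tag{9}$$

So Lemma 3 also holds in the original coordinates, with constants depending on $L$.

### A.2 Proof of Theorem 1(a)

Fix an arm $z$. Let $\phi=\rho_z$ for cure and $\phi=\rho_z(1-\theta_z)$ for timing. In both cases $\phi$ is bounded and Lipschitz. By Jensen's inequality,

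$$E_r\phi\ge L^{-1}\exp\{-\|Q^\top x\|-(E_r\|Q^\top V\|^2)^{1/2}\}.$$

By the last part of Lemma 3, the right side is at least $c_1(L,\eta)$ for all $r$, outside a set of $x$ of probability $\eta$.

Choose $A$ so that a binomial variable with mean at least $c_1e^AK$ exceeds $K$ with probability at least $1-\eta$. Take $t_0$ from Lemma 2. If $\Lambda<t_0$, then every $s_j$ is bounded below, so $\mathcal E$ is bounded below and the claim is trivial.

Otherwise, restrict to those $x$ for which Lemma 2(b) holds. The expected number of arm-$z$ patients with $D\le r_{1/t_0}$ is at least $c_1e^AK$. So with probability at least $1-\eta$, the $(K+1)$th smallest value $r$ of $D$ in that arm is at most $r_{1/t_0}$.

Given $r$, the matches are i.i.d., with covariate law proportional to $\rho_z\,dP_r$. The functional (1) of their survival curve equals

$$\bar f=E_r[\phi f_z]/E_r\phi.$$

For timing, the denominator in (1) is at least $c_1/L$ at this curve. By F6, the estimate is within $CK^{-1/2}$ of $\bar f$ with probability at least $1-\eta$.

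Expand $f_z$ to second order at $x$ and use Assumption 3. By Jensen's inequality and F2,

$$E_r\|b\circ V\circ V\|\le C\Big\{\sum_jb_j^2(E_rV_j^2)^2\Big\}^{1/2}.$$

Writing $e_j$ for the coordinate vectors, we obtain

$$|\bar f-f_z(x)|\le C\Big[N_1(B)+N_1(\operatorname{diag}b)+N_2(B)+\Big\{\sum_jb_j^2N_2(e_j)^2\Big\}^{1/2}\Big].$$

We have $\|SB\|_F\le2\|b\circ s\|$ and $\operatorname{tr}(B^\top SB)\le4\sum_jb_j^2s_j\le4L\|b\circ s\|$. By Lemma 3, the bracket has expectation at most $Ct_0^2\|b\circ s\|$. Markov's inequality bounds it outside a set of probability $\eta$.

None of the excluded sets of $x$ depends on $f_z$ or $\rho_z$. Adding the two arms and rescaling $\eta$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

We first show what any accurate covariate-wise rule must do. Take a benchmark with $\Sigma=I_p$. Let $\mathcal M$ be the treated matched group, restricted in the timing case to its members with events. Let $k=|\mathcal M|$, and put

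$$\sigma_j=\operatorname{sign}x_j,\qquad\xi_j=|x_j|,\qquad\tilde V_i=\sigma\circ(X_i-x),\qquad\nu_i=\|\beta\circ\tilde V_i\|.$$

Let $\mathcal M'=\{i\in\mathcal M:\nu_i\le1\}$.

**Lemma 4.** Consider any sequence of such benchmarks and covariate-wise rules, with $L$ fixed. Suppose that $\delta\to0$ and $\Pr\{|\hat\tau(x)-\tau(x)|>\delta\}\to0$. Then

$$\frac1k=O_P(\delta^2),\qquad\frac1k\sum_{i\in\mathcal M}\min(1,\nu_i^2)=O_P(\delta),\qquad\Big\|\frac1k\sum_{i\in\mathcal M'}\beta\circ\tilde V_i\Big\|=O_P(\delta).$$

**Proof.** Let $\mathcal G$ be generated by $\xi$, the $\tilde V_i$, the treatments and the auxiliary data. In the timing case, include the event indicators among the auxiliary data. Then $\mathcal M$ is $\mathcal G$-measurable, and $\sigma$ is uniform and independent of $\mathcal G$. Put

$$u=\sum_j\sigma_j\beta_j\xi_j,\qquad y_i=\sum_j\sigma_j\beta_j\tilde V_{ij},\qquad\mathcal B(\sigma)=\frac1k\sum_{i\in\mathcal M}\{g(u+y_i)-g(u)\}.$$

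The control-arm error is symmetric given everything else. So the treated-arm error also exceeds $\delta$ with probability tending to zero.

After an affine rescaling in the timing case, which only multiplies $\delta$ by $3$, the treated estimate has target $g(u)$. Given $(\mathcal G,\sigma)$, it is the average of $k$ independent Bernoulli variables with means $g(u+y_i)$.

*Step 1: the bias is small.* For bounded $k$, the estimate lies in a fixed finite set. The probability that $g(u)$ is within $\delta$ of that set tends to zero, so $k\to\infty$ in probability. By F5, $|\mathcal B(\sigma)|\le\delta+1/k$ with probability tending to one. The same holds for $\mathcal B(-\sigma)$ by symmetry.

*Step 2: the matches are close.* Let $P=g(u)$ and $P'=g(-u)$. Direct calculation gives

$$\frac{g(u+y)-g(u)}{g'(u)}+\frac{g(-u-y)-g(-u)}{g'(-u)}=\frac{(1-P-P')(e^y-1)^2}{\{1+P(e^y-1)\}\{1+(1-P')(e^y-1)\}}.$$

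Here $P+P'-1=\sinh a/(\cosh a+\cosh u)$. Both factors in the denominator lie between $1$ and $e^y$. So the right side has the same sign for all $y\neq0$, and magnitude at least $|P+P'-1|(1-e^{-|y|})^2$. Averaging over $\mathcal M$ and using $u=O_P(1)$ gives

$$\frac1k\sum_{i\in\mathcal M}\min(1,y_i^2)=O_P(\delta+1/k). \tag{10}$$

*Step 3: the group is large.* By (10), at least half of the $|y_i|$ are at most $1$ with probability tending to one. The conditional variance of the Bernoulli sum is then at least $k/O_P(1)$. By the Berry–Esseen theorem, the conditional probability that the error is at most $\delta$ is $O_P(\delta\sqrt k+k^{-1/2})$. This probability tends to one, so $1/k=O_P(\delta^2)$. In particular, both $\mathcal B(\sigma)$ and the left side of (10) are $O_P(\delta)$.

*Step 4: removing the signs.* Let $\bar\nu=k^{-1}\sum_{\mathcal M}\min(1,\nu_i^2)$. The Paley–Zygmund inequality gives $\Pr(y_i^2\ge\nu_i^2/2\mid\mathcal G)\ge1/12$. Therefore

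$$k^{-1}\sum_{\mathcal M}\min(1,\nu_i^2)\,\mathbf 1\{y_i^2\ge\nu_i^2/2\}$$

lies in $[0,\bar\nu]$ and has conditional mean at least $\bar\nu/12$. It is at least $\bar\nu/24$ with conditional probability at least $1/24$. It is also at most twice the left side of (10). Hence $\bar\nu=O_P(\delta)$.

Both $|\mathcal M\setminus\mathcal M'|/k$ and $\mathbb E[k^{-1}\sum_{\mathcal M'}y_i^2\mid\mathcal G]$ are at most $\bar\nu$. Taylor's theorem now gives

$$\mathcal B(\sigma)=g'(u)\,k^{-1}\sum_{\mathcal M'}y_i+O_P(\delta).$$

So $k^{-1}\sum_{\mathcal M'}y_i=O_P(\delta)$. Given $\mathcal G$, this is a Rademacher sum with coefficient vector $k^{-1}\sum_{\mathcal M'}\beta\circ\tilde V_i$. Paley–Zygmund gives the last claim. ∎

**Proof of Theorem 1(b).** If no constant $c$ works, there is a sequence of problems with $\delta=o(\mathcal E)$ and $\Pr\{|\hat\tau-\tau|>\delta\}\to0$. Since $\mathcal E\le L+1$, we have $\delta\to0$.

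Pass to the coordinates used for (9), and drop the primes. In these coordinates the matching rule is covariate-wise, and $\|\beta\|$ is still bounded above and below. Lemma 4 gives $K^{-1/2}=O(\delta)$.

Let $r$ be the $(K+1)$th smallest value of $D$ among treated patients. It exists with probability tending to one. Since $F(r)$ is a uniform order statistic, $\log F(r)+\Lambda=O_P(1)$.

Given $(x,r,k)$, the members of $\mathcal M$ are i.i.d. from $P_r$. By F2 and Paley–Zygmund, each satisfies $\nu_i^2\ge E_r\nu^2/2$ with probability bounded below. The second conclusion of Lemma 4 therefore gives $E_r\nu^2=O_P(\delta)$.

The members of $\mathcal M\setminus\mathcal M'$ then contribute at most $k^{-1}\sum_{\mathcal M}\nu_i^2=O_P(\delta)$ to the group mean of $\beta\circ\tilde V_i$. That mean differs from its conditional expectation by $O_P(k^{-1/2})=O_P(\delta)$. By the third conclusion of Lemma 4 and (6),

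$$\sum_j\beta_j^2x_j^2q_j^2=O_P(\delta^2).$$

By Lemma 2(a), there is a fixed $t_0$ such that $F(r)\ge eF(r_{t_0})$ with probability at least $0.99$. On this event (7) gives $P_r(G>1/t_0)\ge e^{-1}$, and hence

$$q_j\ge e^{-1}\Pr(w_jU\le1/t_0)\ge s_j/(et_0).$$

By Paley–Zygmund, $\sum_j\beta_j^2s_j^2x_j^2\ge\|\beta\circ s\|^2/2$ with probability at least $1/12$. Thus $\|\beta\circ s\|=O(\delta)$. Returning to the original coordinates by (9), we get $\mathcal E=O(\delta)$, a contradiction. ∎

### A.4 Proof of Theorem 2

Let $s$ satisfy (2), and put $s_j'=\min(1,2s_j)$. Since $I\ge0$ and $s(1-s)<\log2$, we have $\tfrac12\log(1/s_j')\le I(s_j)$. Using $s'$ in (3) gives

$$\varepsilon_n(b)\le\max(2\|b\circ s\|,K^{-1/2})\le2\mathcal E.$$

For the upper bound, let $s^\circ$ attain $\hat\varepsilon=\varepsilon_n(\hat b)$, and let $s$ solve (2) for $(\hat b,\hat K)$. Then

$$\|\hat b\circ s^\circ\|\le\hat\varepsilon,\qquad\tfrac12\sum_j\log(1/s_j^\circ)\le\log(n/\hat K).$$

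Let $\mathcal A=\{j:s_j^\circ<1/4\}$ and $\ell=|\mathcal A|$, so that $\sum_{j\notin\mathcal A}\hat b_j^2\le16\hat\varepsilon^2$. We claim that $\|\hat b\circ s\|^2\le80\hat\varepsilon^2$. This is immediate if $\ell=0$.

Otherwise put $t_1=\sqrt\ell/(8\hat\varepsilon)$. By Jensen's inequality and Cauchy–Schwarz,

$$\sum_{j\in\mathcal A}\log\{s_j^\circ(1+t_1\hat b_j)\}\le\ell\log\Big(\frac14+\frac{t_1\hat\varepsilon}{\sqrt\ell}\Big)=\ell\log\frac38.$$

Apply the logarithmic bound in (8) on $\mathcal A$ and the quadratic bound elsewhere:

$$\sum_jI\Big(\frac1{1+t_1\hat b_j}\Big)\le\log\frac n{\hat K}+\frac\ell2\log\frac38+\frac{3\ell}{16}\le\log\frac n{\hat K}.$$

So the solution $t$ of (2) is at least $t_1$. It follows that $\|\hat b\circ s\|^2\le\ell/t_1^2+16\hat\varepsilon^2=80\hat\varepsilon^2$, as claimed.

Finally, $\hat K^{-1/2}\le\sqrt2\,\hat\varepsilon$ and $\|b\circ s\|\le\|\hat b\circ s\|+\|\hat b-b\|$. By (3), $\hat\varepsilon\le\varepsilon_n(b)+\|\hat b-b\|$. Since $\sqrt{80}+\sqrt2<11$, the result follows. ∎

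### A.5 Proof of Theorems 3a and 3b

Let $\varepsilon=\varepsilon_n(b)$, with $\mu$ and $R=R(\varepsilon^2)$ as in (4). Put $\omega_j=b_jz_j$, where $z_j=\min(b_j,\mu)/\varepsilon$. Note that $\|z\|=1$.

**Lemma 5.** Suppose that $Y\ge0$ satisfies $\mathbb Ee^{-tY}\le\prod_j(1+c_0t\omega_j)^{-1/2}$ for all $t\ge0$. Then, with $\kappa=c_0/(2e)$,

$$\Pr(Y\le\kappa\varepsilon)\le1/(n\varepsilon^2).$$

**Proof.** Take $t=e\varepsilon/(c_0\mu^2)$. Then $\log(1+c_0t\omega_j)$ is at least $1+\log(b_j/\mu)$ when $b_j>\mu$, and at least $b_j^2/\mu^2$ otherwise. These lower bounds sum to $R+\varepsilon^2/\mu^2$. Since $t\kappa\varepsilon=\varepsilon^2/(2\mu^2)$, Chernoff's bound gives $e^{-R/2}$, which equals $1/(n\varepsilon^2)$. ∎

**Proof of Theorem 3a.** If the claim fails, Lemma 4 applies along a sequence with $\delta=o(\varepsilon)$.

Condition on $\xi$, all the $|\tilde V_{ij}|$, the treatments and the auxiliary data. This fixes $\mathcal M$ and $\mathcal M'$. The $\tilde V_{ij}$ remain independent, with means $-a_{ij}$, where

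$$a_{ij}=|\tilde V_{ij}|\tanh(\xi_j|\tilde V_{ij}|)\ge0.$$

The vector $k^{-1}\sum_{\mathcal M'}\beta\circ\tilde V_i$ has total conditional variance at most $k^{-2}\sum_{\mathcal M'}\nu_i^2\le1/k$. Lemma 4 and Chebyshev's inequality give

$$\Big\|\frac1k\sum_{i\in\mathcal M'}b\circ a_i\Big\|=O_P(\delta). \tag{11}$$

Put $Y_i=\sum_j\omega_ja_{ij}$. Taking the inner product with $z$ in (11) gives $k^{-1}\sum_{\mathcal M'}Y_i=o_P(\varepsilon)$. Since $|\mathcal M'|/k\to1$, for any fixed $\kappa>0$ at least $k/2$ patients have $Y_i\le\kappa\varepsilon$, with probability tending to one.

We now count such patients. Unconditionally, $a_{i1},\dots,a_{ip}$ are i.i.d. with a fixed law. Let $\mathcal L$ be its Laplace transform. We have

$$a_{ij}\ge\tfrac12\min(\xi_j\tilde V_{ij}^2,|\tilde V_{ij}|).$$

The density of $\tilde V_{ij}$ given $\xi_j$ is bounded, and $\mathbb E\xi_j^{-1/2}<\infty$. So $\mathcal L(t)=O(t^{-1/2})$ as $t\to\infty$. Also $\mathcal L'(0)<0$, and $\mathcal L(t)<1$ for $t>0$. Hence $\mathcal L(t)\le(1+c_0t)^{-1/2}$ for a universal $c_0>0$.

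By Lemma 5, the expected number of patients in the whole sample with $Y_i\le\kappa\varepsilon$ is at most $\varepsilon^{-2}$. Thus $k=O_P(\varepsilon^{-2})$, which contradicts $1/k=O_P(\delta^2)$. ∎

**Proof of Theorem 3b.** Let $D_\omega(v)=\sum_j\omega_jv_j^2$. For $X\sim N(0,\Sigma)$ and any $x$,

$$\mathbb Ee^{-tD_\omega(X-x)}\le\det\{I_p+2t\Sigma^{1/2}\operatorname{diag}(\omega)\Sigma^{1/2}\}^{-1/2}\le\prod_j(1+2t\omega_j/L)^{-1/2}.$$

So Lemma 5 applies with $\kappa=1/(eL)$. For a small constant $c_2>0$, define

$$f(x+y)=c_2\,\varepsilon\,\{1-D_\omega(y)/(\kappa\varepsilon)\}_+^3.$$

On its support, $\|z\circ y\|^2\le D_\omega(y)/\varepsilon\le\kappa$. Differentiation and Cauchy–Schwarz give

$$|v^\top\nabla f|\le6c_2\kappa^{-1/2}\|b\circ v\|,\qquad|v^\top\nabla^2f\,v|\le30c_2\kappa^{-1}D_\omega(v)\le30c_2\kappa^{-1}\|b\circ v\circ v\|.$$

In the benchmark, replace $g(\beta^\top\cdot)$ first by $1/2$ and then by $1/2+f$. For small $c_2(L)\le1/2$, both models satisfy Assumptions 1–3. Their effects at $x$ differ by at least $c_2\varepsilon/3$.

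By Lemma 5, the relative entropy between the two samples is at most $2n\,\mathbb Ef(X)^2\le2c_2^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument completes the proof. ∎

### A.6 Proof of Theorem 4

Take any sequence of weights, scaled so that $t=1$ in (2). Let $r$ be the $(K+1)$th smallest value of $D$ among treated patients, so that $\log F(r)+\Lambda=O_P(1)$. We first show that

$$\sum_j\beta_j^2(1+x_j^2)\big(|q_j-s_j|+|q_j'-s_j^2|\big)\to0\quad\text{in probability}. \tag{12}$$

By passing to subsequences, we may assume that $d(1)$ either diverges or stays bounded.

If $d(1)\to\infty$, Lemma 2 and (7) give $\sup_y|P_r(G>y)-e^{-y}|\to0$ in probability. Since $\mathbb Ee^{-w_jU}=s_j$, this proves (12).

If $d(1)$ is bounded, fix $\eta>0$. Only boundedly many weights exceed $\eta$, and their contribution vanishes because $\max_j|\beta_j|\to0$. By Lemma 2(a) and (7), $P_r(G\le y)\le t_0y$ for all $y$, with probability arbitrarily close to one when $t_0$ is large. On this event, each remaining coordinate has $q_j,q_j',s_j,s_j^2\ge1-2t_0\eta$. Letting $\eta\to0$ proves (12).

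The sum in (12) is bounded in $L^2$, so it also tends to zero in $L^1$.

Let $V,V'$ be independent draws from $P_r$, and put $\tilde V=\sigma\circ V$ and $\tilde V'=\sigma\circ V'$. The signs $\sigma$ are independent of $(\xi,r,\tilde V,\tilde V')$. Consider the Gram matrix of $\beta\circ\xi$, $\beta\circ\tilde V$ and $\beta\circ\tilde V'$. By (6), (12) and $\sum_j\beta_j^4\to0$, its conditional mean given $(\xi,r)$ differs by $o(1)$ in $L^1$ from

$$\begin{pmatrix}1&-v_1&-v_1\\-v_1&v_1+v_2&v_2\\-v_1&v_2&v_1+v_2\end{pmatrix}. \tag{13}$$

Averaging over $\sigma$ gives

$$\mathbb E\{\beta^\top(\bar X-x)\}^2=(v_1+v_2)/K+(1-1/K)v_2+o(1),$$

which is the formula in (b).

By F3 and (6), each Gram entry has conditional variance at most $C\sum_j\beta_j^4(1+\xi_j^2)=o_P(1)$. By F2 and (6), the sum of the fourth powers of the coordinates of the three vectors is also $o_P(1)$. Apply Lindeberg's theorem to the signs $\sigma$. Along any subsequence on which $(v_1,v_2)$ converges, $(\beta^\top x,\beta^\top V,\beta^\top V')$ is asymptotically centered Gaussian with covariance (13). This is the law of

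$$(u,\ \zeta+\sqrt{v_1}N,\ \zeta+\sqrt{v_1}N'),$$

where $N,N'$ are independent standard normals.

Given $(x,r)$, $K\hat\theta_1$ is binomial with success probability $\bar g_r=E_rg(\beta^\top X)$. The mean squared error is therefore

$$\mathbb E\{\bar g_r-g(\beta^\top x)\}^2+K^{-1}\mathbb E\{\bar g_r(1-\bar g_r)\},$$

up to the vanishing probability that the arm has at most $K$ patients. Both expectations are expectations of bounded continuous functions of the triple above. This proves (a).

For the minimizer, consider $\sum_j\{\beta_j^2(s_j^2+s_j/K)+\lambda I(s_j)\}$ with $\lambda>0$. This function is strictly convex in $s$, and is stationary when

$$\beta_j^2\Big(2s_j+\frac1K\Big)=\lambda\frac{(1-s_j)(1+2s_j)}{2s_j}.$$

Substituting $s_j=1/(1+w_j)$ gives (5) with $c=2/(\lambda K)$. The left side of (5) increases from $0$ to $\infty$, so exactly one $c$ satisfies (2). The corresponding $s$ is the unique constrained minimizer. ∎

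### A.7 Proof of Corollary 1

Scale the weights so that $t=1$. For fixed $p$, (2) gives $n\asymp K\prod_j(1+w_j)^{1/2}$. By Theorem 1(b), an error of $o_P(\gamma)$ requires $\mathcal E=o(\gamma)$, and hence $K\gg\gamma^{-2}$.

(a) For squared weights we also need $w_p\to\infty$, so $w_j\gg\gamma^{-2}$ for $j<p$. Then $n\gg\gamma^{-(p+1)}=n$, a contradiction.

For the Manhattan distance, suppose the error is $o_P(\gamma)$. Then Lemma 4 and (11) hold with some $\delta=o(\gamma)$. So $K\gg\gamma^{-2}$, and the median of $|X_{ip}-x_p|$ over the group tends to zero in probability. Let $r$ be the matching radius. Uniformly over bounded $x$, the Gaussian mass of $\{\sum_{j<p}|V_j|\le y\}$ is of order $\min(1,y)^{p-1}$. The density of $V_p$ within the ball is therefore at most $C/\min(1,r/\gamma)$, which forces $r=o_P(\gamma)$. The ball then has mass $o_P(\gamma^{p-1})$. This gives $K=o(n\gamma^{p-1})=o(\gamma^{-2})$, a contradiction.

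(b) Every covariate must be selected, and the common weight must be much larger than $1/\gamma$. Then $n\gg\gamma^{-2-p/2}=n$, a contradiction.

In both cases (4) reads $n\asymp\varepsilon^{-2-p/2}\prod_jb_j^{1/2}$. This gives $\varepsilon_n(b)\asymp\gamma^{(2p+3)/(p+4)}$, which is attained by Theorems 1(a) and 2.

(c) Take $b=(1,\gamma)$ with $\gamma=n^{-1/5}$, so that $\varepsilon_n(b)^3\asymp\gamma^{1/2}/n$. If $\mathcal E\le\gamma/2$, then $w_1\gtrsim1/\mathcal E$ and $w_2=w_1\gamma^\alpha\gtrsim\gamma/\mathcal E$. Hence

$$n\gtrsim\mathcal E^{-2}w_1\gamma^{\alpha/2}\gtrsim\mathcal E^{-3}\gamma^{(1-|\alpha-1|)/2}.$$

If instead $\mathcal E>\gamma/2$, then $\mathcal E/\varepsilon_n(b)\gtrsim n^{1/6}$. In either case,

$$\mathcal E/\varepsilon_n(b)\gtrsim\min\big(n^{1/6},\,n^{|\alpha-1|/30}\big).$$

Theorem 1(b) completes the proof. ∎
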